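# Performative Prediction with a Corrupted Majority: Optimal List Sizes and Two Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, the data distribution reacts to the deployed model. Shan, Zhao and Zhou [2023] showed that a stable point can still be approximated when a fraction $\epsilon=O(1/\log d)$ of the data is corrupted. We determine how far this tolerance can be raised, for smooth, strongly convex losses with bounded gradient variance and clean dynamics that contract by a factor $\rho<1$. When $\epsilon\ge1/2$ the learner must return a list. We ask for the shortest list whose best member has error bounded independently of the diameter of the domain.

Let $k=\lfloor1/(1-\epsilon)\rfloor$. The answer is exactly $k$ if the corruption distribution is fixed, as in their model, or if $\rho=0$. If the corruption may also react to the deployed model, the answer is exactly $2^{k-1}$ for every $0<\rho<1/3$, in every dimension. The threshold $1/3$ is sharp. A second transition occurs at $1/\sqrt2$: the answer is $e^{\Theta(k)}$ for fixed $0<\rho<1/\sqrt2$, and $k^{\Theta(k)}$ for fixed $1/\sqrt2\le\rho<1$ when $d\ge k-1$. The lower bounds hold for Gaussian mean estimation with unlimited samples.

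## 1 INTRODUCTION

A deployed model can change the data on which it is next trained, and part of that data may come from unreliable sources. Consider a platform that publishes a reference price computed from user reports. Honest sellers adjust their prices after seeing the published value. Fake accounts see the same value, can adjust their reports too, and may outnumber the honest sellers. The platform wants a price that would reproduce itself if only honest reports were counted.

Perdomo et al. [2020] formalized such feedback as *performative prediction* and called the desired solution a *stable point*. Shan et al. [2023] added a fraction $\epsilon$ of arbitrary corruptions. Their analysis separates the two effects: a robust estimator cleans each round's gradient, and a contraction argument handles the feedback. It requires $\epsilon=O(1/\log d)$, and they ask whether their algorithm tolerates more.

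No single output can be reliable once $\epsilon\ge1/2$. The usual remedy is to return a list containing a good model. In static problems, the data can hold only $k=\lfloor1/(1-\epsilon)\rfloor$ well-separated populations of weight $1-\epsilon$, so about $k$ candidates suffice. If feedback and corruption could always be treated separately, the same should hold for stable points, at least under weak feedback.

We show that this holds for fixed corruptions and fails when the corruptions react to the deployed model. The table gives the smallest list size that permits an error independent of the diameter of the domain. It assumes $k\ge2$, smooth strongly convex losses and bounded gradient variance. Here $\rho$ is the contraction factor of the clean dynamics, and hidden constants depend only on $\rho$.

| Corruption | Contraction factor | Optimal list size |
|---|---|---|
| fixed | $0\le\rho<1$ | $k$ |
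| reactive | $\rho=0$ | $k$ |
| reactive | $0<\rho<1/3$ | $2^{k-1}$ |
| reactive | $1/3<\rho<1/\sqrt2$ | $e^{\Theta(k)}$, and at least $(1+\sqrt2)^{k-2}$ |
| reactive | $1/\sqrt2<\rho<1$ | $e^{\Theta(k\min\{d,\ln k\})}$ |

For example, with 5% clean data, 20 candidates suffice if only one of the two populations reacts. If both react, then in the worst case $2^{19}$ are necessary, however weak the clean reaction is. The number of deployments must then be exponential in $k$ as well.

The lower bounds come from large families of contractions that have distinct fixed points but take only $k$ values at any one input. For the upper bounds, we count the points that can remain plausible when each deployment yields $k$ possible answers. A Kraft-type inequality gives the exact count below $1/3$, and a double counting of distance ranks covers the range up to $1/\sqrt2$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results, which Section 5 combines and discusses. Section 6 gives an explicit example, and Section 7 concludes. All proofs are in the appendices.

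## 2 RELATED WORK

Our problem lies between performative prediction and learning from mostly corrupted data, and our tools are geometric.

**Performative prediction.** Perdomo et al. [2020] proved that retraining is a contraction under weak feedback, and Mendler-Dünner et al. [2020] analyzed stochastic gradient methods. The closest work is Shan et al. [2023], whose contamination model is our starting point. Pollatos et al. [2025] treat Huber contamination in performative reinforcement learning. Both of these papers return a single solution. Anagnostides et al. [2026] and Farina and Perdomo [2026] prove deployment lower bounds with clean data, for dynamics that need not contract. Our exponential bound holds in one dimension for arbitrarily small $\rho>0$.

**List-decodable learning.** This model goes back to Balcan et al. [2008] and Charikar et al. [2017]. For static mean estimation, lists of size $O(k)$ suffice [Charikar et al., 2017, Diakonikolas et al., 2018]. Liu et al. [2024] maintain $k$ models in federated learning by letting clients vote on a common loss. That comparison is unavailable here, because the clean distribution changes with the candidate deployed. Our per-round estimator is the folklore method of selecting heavy balls. To our knowledge, the list size needed for a stable point has not been studied before.

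**Geometric tools.** Representing a distant cluster by one point is the idea behind well-separated pair decompositions [Callahan and Kosaraju, 1995]. Our notion of serving is a version, with auxiliary points, of shortcut reachability in nearest-neighbor graphs [Indyk and Xu, 2023]. Diwan et al. [2024] give degree lower bounds for navigable graphs on particular point sets, whereas we need bounds for every point set. Our Kraft-type inequality is in the spirit of Hansel's lemma [Hansel, 1964], and its proof borrows the sibling-merging induction of Huffman coding.

## 3 PROBLEM FORMULATION

This section describes the protocol, the assumptions and the quantity we determine. All norms are Euclidean.

**Environment model.** Let $\mathcal X\subset\mathbb R^d$ be closed and convex, with diameter at most $R<\infty$. In round $t$, the learner deploys $x_t\in\mathcal X$ and draws i.i.d. samples from
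$$\mathcal P_t=(1-\epsilon)\mathcal D(x_t)+\epsilon\mathcal Q_t,\qquad 0<\epsilon<1.$$
The corruption is *fixed* if $\mathcal Q_t\equiv\mathcal Q$. It is *reactive* if $\mathcal Q_t$ may depend on $x_t$ and on earlier rounds. Our lower bounds use only dependence on $x_t$. Throughout,
$$k=\Big\lfloor\frac1{1-\epsilon}\Big\rfloor,\qquad \Gamma=1-\epsilon-\frac1{k+1}>0.$$

**Remark 1.** Shan et al. [2023] state their model with fixed corruptions. Their proof applies a robust estimator separately in each round, so it covers reactive corruptions equally well.

For a loss $\ell(z;x)$, write $f_x(y)=\mathbb E_{z\sim\mathcal D(x)}\ell(z;y)$. Gradients are taken in the model argument.

**Definition 1** (Stable point). A model $\bar x\in\mathcal X$ is *stable* if it minimizes $f_{\bar x}$ over $\mathcal X$.

**Assumption 1** (Smoothness). Each $\ell(z;\cdot)$ is $L$-smooth on $\mathbb R^d$, and each $\nabla\ell(\cdot;x)$ is $\beta$-Lipschitz.

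**Assumption 2** (Strong convexity). Each $\ell(z;\cdot)$ is $\alpha$-strongly convex on $\mathbb R^d$.

**Assumption 3** (Sensitivity). $W_1(\mathcal D(x),\mathcal D(x'))\le\gamma\|x-x'\|$ on $\mathcal X$, where $0\le\beta\gamma<\alpha$.

**Assumption 4** (Bounded variance). For some $\sigma>0$ and all $x\in\mathcal X$,
$$\mathbb E_{z\sim\mathcal D(x)}\|\nabla\ell(z;y)-\nabla f_x(y)\|^2\le\sigma^2,$$
where either (a) $y=x$ throughout, or (b) $y=\arg\min_{\mathcal X}f_x$ throughout.

The *contraction factor* is
$$\rho=\frac{L-\alpha+2\beta\gamma}{L+\alpha}\ \text{ under (a)},\qquad \rho=\frac{\beta\gamma}{\alpha}\ \text{ under (b)}.$$

**Remark 2.** Version (a) is the assumption of Shan et al. [2023], and version (b) follows from the second-moment assumption of Mendler-Dünner et al. [2020]. Our results hold under either. In both cases $\rho<1$, and the two values agree for the squared loss. Under (a), $\rho<1/3$ requires $L<2\alpha$. Under (b), it places no restriction on $L$.

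**Algorithmic measure.** The learner knows $\ell$, $\mathcal X$, $\epsilon$, the constants above, and which version of Assumption 4 holds. It returns a list, whose *error* is the distance from $\bar x$ to the nearest member.

**Definition 2** (Optimal list size). Fix $d,\epsilon,\rho$. A size $M$ is *achievable* if there is a finite $C=C(d,\epsilon,\rho)$ with the following property. For every $\delta>0$, some learner returns at most $M$ models with error at most $C\sigma/\alpha$, with probability at least $1-\delta$, on every instance with contraction factor at most $\rho$. The least achievable size is denoted $M^\star$ for reactive corruptions and $M^\star_{\rm fix}$ for fixed ones.

The numbers of samples and deployments may depend on $R$, but the error may not. This is the kind of guarantee that Shan et al. [2023] obtain with $M=1$.

## 4 LOWER BOUNDS, ALGORITHM AND GUARANTEES

We first describe the obstruction and the resulting lower bounds. We then develop the algorithm.

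### 4.1 Challenge and Lower Bounds

By *Gaussian mean estimation* we mean
$$\ell(z;x)=\tfrac12\|z-x\|^2,\qquad \mathcal D(x)=\mathcal N\big(m(x),\sigma^2I/d\big),$$
where $m$ is $\rho$-Lipschitz and has its fixed point in $\mathcal X$. That fixed point is $\bar x$. Assumptions 1–4 hold, in both versions, with $\alpha=\beta=L=1$ and $\gamma=\rho$. So does the fourth-moment assumption of Shan et al. [2023].

Each deployment can display $k$ plausible values of $m(x)$. The difficulty is that these values carry no labels from one deployment to the next. Two candidates that are close together, compared with their distance from $x$, can share one value at $x$. The adversary needs to distinguish them only when the learner comes near. If the candidates are the leaves of a binary tree of nested clusters, it spends one value per level while the number of candidates doubles. Stronger feedback permits wider trees.

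Let $P_1=1$, $P_2=2$ and $P_k=2P_{k-1}+P_{k-2}$ be the Pell numbers. They satisfy $P_k\ge(1+\sqrt2)^{k-2}$, and $P_k>2^{k-1}$ for $k\ge3$.

**Theorem 1** (Lower bounds). *Let $k\ge2$ and $0<\rho<1$. Let $N$ be any of the following:*

*(a) $2^{k-1}$;*

*(b) $P_k$, if $\rho>1/3$;*

*(c) $\prod_{j=2}^k\min\{j,A\}$, if $\rho\ge1/\sqrt2$, where $A=\max\{d+1,\lceil e^{d\mu^2/2}\rceil\}$ and $\mu=1-1/(2\rho^2)$.*

*For all $\sigma,E>0$ and $M\ge1$, there is a ball $\mathcal X\subset\mathbb R^d$ on which the following holds. Every randomized learner that makes at most $T$ deployments and returns at most $M$ models achieves error at most $E$ with probability at most*
$$\min\{M/N,\ T/N+0.01\}$$
*on some Gaussian mean estimation instance with reactive corruptions. This remains true if the learner observes each $\mathcal P_t$ exactly.*

The proof is in Appendix B.

### 4.2 Counting the Plausible Candidates

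If $u$ is the fixed point of a $\rho$-contraction $m$, then $\|m(x)-u\|\le\rho\|x-u\|$ for all $x$. This suggests a test for candidates.

**Definition 3** (Ambiguous set). A point $y$ *$\rho$-serves* $u$ from $x$ if $\|y-u\|\le\rho\|x-u\|$. A finite set $K\subset\mathbb R^d$ is *$(k,\rho)$-ambiguous* if, from every $x\in\operatorname{conv}K$, some set of at most $k$ points $\rho$-serves all of $K$. Let $U_d(k,\rho)$ be the supremum of the sizes of such sets.

**Lemma 2** (Size of ambiguous sets). *For all $d,k\ge1$:*

*(a) If $\rho<1/3$, then $U_d(k,\rho)\le2^{k-1}$.*

*(b) If $\rho<1/\sqrt2$, then $U_d(k,\rho)\le\exp\big(20(k-1)/(1-2\rho^2)^2\big)$.*

*(c) If $\tau=1-\rho>0$, then $U_d(k,\rho)\le\min\big\{(17/\tau)^{d(k-1)},\ (k!)^{\lceil\ln(8/\tau)/\tau\rceil}\big\}$.*

*Parts (a) and (b) use the serving condition only at points $x\in K$.*

The proof is in Appendix C. The lemma says that if there are too many candidates, then some deployment refutes one of them, whatever the adversary displays.

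### 4.3 Robust List Estimator

To handle general losses, we turn each sample $z$ into a *vote* $\phi(z;x)\in\mathcal X$ for the next model. Let $\Pi$ be the projection onto $\mathcal X$, and put $\eta=2/(L+\alpha)$. Under Assumption 4(a), define
$$\phi(z;x)=\Pi(x-\eta\nabla\ell(z;x)),\qquad m(x)=\Pi(x-\eta\nabla f_x(x)).$$
Under Assumption 4(b), define
$$\phi(z;x)=\arg\min_{\mathcal X}\ell(z;\cdot),\qquad m(x)=\arg\min_{\mathcal X}f_x.$$
In both cases $m$ is a $\rho$-contraction with fixed point $\bar x$, and clean votes concentrate around $m(x)$ (Lemma 7). Set
$$r=\frac{2\sigma}{\alpha}\sqrt{\frac{1-\epsilon}{\Gamma}}.$$
Call a set *$s$-separated* if all its pairwise distances exceed $s$.

> **Algorithm 1: LISTESTIMATOR$(x)$**
>
> 1. Deploy $x$, draw $n$ samples, and compute their votes.
> 2. Call a vote *popular* if more than $n/(k+1)$ votes lie within $2r$ of it.
> 3. Return a maximal $4r$-separated set $S$ of popular votes.

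**Lemma 3.** *Algorithm 1 always returns at most $k$ points. Under Assumptions 1–4, if $n\ge8\Gamma^{-2}\ln(2/\delta)$, then $\operatorname{dist}(m(x),S)\le5r$ with probability at least $1-\delta$.*

The proof is in Appendix D.

### 4.4 Overall Algorithm

Following all $k$ answers improves the best candidate but lengthens the list. Algorithm 2 alternates this step with pruning. Choose $\rho'\in(\rho,1)$ and set
$$\Lambda=\frac1{(\rho'-\rho)(1-\rho')},\qquad H=\Big\lceil\frac{\ln(20\Lambda)}{1-\rho}\Big\rceil,\qquad J=\Big\lceil\log_2\Big(2+\frac Rr\Big)\Big\rceil.$$

> **Algorithm 2: EXPANDANDPRUNE$(M)$**
>
> Let $\mathcal L$ consist of one point of $\mathcal X$, and let $R_0=R$. For $j=0,\dots,J-1$:
>
> 1. Set $e=\rho^HR_j+5r/(1-\rho)$, $\ \Delta=9\Lambda e$ and $R_{j+1}=10\Lambda e$.
> 2. *Expand.* Repeat $H$ times: $\mathcal L\leftarrow\bigcup_{x\in\mathcal L}\text{LISTESTIMATOR}(x)$.
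> 3. *Prune*, according to the type of corruption.
>    - *Reactive.* While $\mathcal L$ has a $\Delta$-separated subset $K$ of size $M+1$, choose $x\in\operatorname{conv}K$ from which no $k$ points $\rho'$-serve $K$. Compute $S=\text{LISTESTIMATOR}(x)$, and delete every $u\in\mathcal L$ with $\operatorname{dist}(u,S)>\rho\|x-u\|+3e$.
>    - *Fixed.* Deploy each $u\in\mathcal L$ and draw $n$ samples. Keep $u$ if at least a fraction $1/(k+1)+\Gamma/2$ of the votes lie within $3e$ of $u$, and delete it otherwise.
> 4. Replace $\mathcal L$ by a maximal $\Delta$-separated subset, truncated to $M$ points if necessary.
>
> Return $\mathcal L$.

**Theorem 4** (Upper bounds). *Suppose Assumptions 1–4 hold with contraction factor at most $\rho$. Take an integer $M\ge U_d(k,\rho')$ for reactive corruptions, or $M=k$ for fixed corruptions. Let*
$$T=J(H+1)Mk^H,\qquad n=\lceil8\Gamma^{-2}\ln(2T/\delta)\rceil.$$
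*Algorithm 2 makes at most $T$ deployments and returns at most $M$ models. With probability at least $1-\delta$,*
$$\operatorname{dist}(\bar x,\mathcal L)\le\frac{101\Lambda r}{1-\rho}.$$

The proof is in Appendix E.

## 5 DISCUSSIONS

We now combine the two theorems and examine their dependence on the parameters. A subscript $\rho$ marks hidden constants that depend only on $\rho$.

**Optimal list size.** The following corollary, proved in Appendix F, is our main conclusion.

**Corollary 5.** *Let $k\ge2$ and $d\ge1$.*

1. *$M^\star_{\rm fix}=k$ for $0\le\rho<1$, and $M^\star=k$ for $\rho=0$.*
2. *$M^\star=2^{k-1}$ for $0<\rho<1/3$.*
3. *$P_k\le M^\star\le\exp\big(20(k-1)/(1-2\rho^2)^2\big)$ for $1/3<\rho<1/\sqrt2$.*
4. *$\ln M^\star=\Theta_\rho(k\min\{d,\ln k\})$ for $1/\sqrt2<\rho<1$.*
5. *$k!\le M^\star\le(k!)^{O_\rho(1)}$ for $1/\sqrt2\le\rho<1$ and $d\ge k-1$.*

Both thresholds have a geometric meaning. For three equally spaced points on a line, $1/3$ is the factor at which, seen from one end, the other two can share a server. At $1/\sqrt2$, seen from one vertex of a regular simplex of any dimension, all the other vertices can share a server.

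**Comparison to the small-corruption setting.** For $\epsilon<1/2$ we have $k=1$, and Theorem 4 returns a single model for either type of corruption, in every dimension. In the exact model of Shan et al. [2023], it extends the tolerance to all $\epsilon<1$ with the shortest possible list. This uses the fact that $\mathcal Q$ is fixed. By Theorem 1, no argument that also covers reactive corruptions, as their round-by-round argument does, can give a list of size polynomial in $k$ when $\rho>0$.

**Dependency on $d$ and $\epsilon$.** The error bound is independent of $d$. For $\epsilon=1-1/k$ it is $O_\rho(\sigma\sqrt k/\alpha)$, with $O(k^4\ln(2T/\delta))$ samples per deployment. Both bounds deteriorate as $\Gamma\to0$, that is, as $\epsilon$ approaches a value at which $k$ increases. We have not optimized their dependence on $\rho$.

**Efficiency.** For $0<\rho<1/3$, the algorithm makes $2^kk^{O_\rho(1)}\log(2+\alpha R/\sigma)$ deployments. The factor $2^k$ is necessary. By Theorem 1, for any prescribed list size and error, success probability $1/2$ on a large enough domain requires $0.49\cdot2^{k-1}$ deployments.

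If $\rho'<1/\sqrt2$ and $M$ is taken from Lemma 2(a) or (b), reactive pruning can simply test at every member of $\mathcal L$ once (see Appendix E). The running time is then polynomial in $T$, $n$ and $d$, given access to $\phi$. We make no running-time claim for reactive corruptions with larger $\rho$.

## 6 AN EXPLICIT EXAMPLE

We now write out the hard instance for one-dimensional mean estimation. Let $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$, let $\kappa=\rho/(3\rho+2)$, and put
$$g_\pm(x)=\pm\operatorname{clip}\big(1-\rho(|x\mp1|-\tfrac12)\big).$$
Starting from $\mathcal B_1=\{0\}$, define, using both choices of sign,
$$\mathcal B_j=\Big\{x\mapsto g_\pm(x)+\kappa\,h\Big(\frac{x\mp1}{\kappa}\Big):h\in\mathcal B_{j-1}\Big\}.$$
These are $2^{j-1}$ contractions with distinct fixed points, and together they take at most $j$ values at any $x$.

**Proposition 6.** *Let $0<\rho<1$, $2\le j\le k$ and $R>0$. On an interval of length $R$, there are $2^{j-1}$ Gaussian mean estimation instances with identical observed distributions such that:*

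- *their stable points are at least $(R/3)(\rho/5)^{j-2}$ apart;*
- *each corruption map $x\mapsto\mathcal Q(x)$ is $(6j/k)$-Lipschitz in $W_1$.*

The proof is in Appendix G. The proposition has two consequences.

First, the corruption need not react abruptly. If it is restricted to be $\lambda$-Lipschitz, with $12/k\le\lambda\le1$, the list size is still at least $2^{\lfloor\lambda k/6\rfloor-1}$.

Second, although forcing all $2^{k-1}$ candidates uses a domain exponentially large in $k$, short lists fail on much smaller domains. For $0\le i\le k-2$, a list of $2^i$ models has error at least $(R/6)(\rho/5)^i$ with probability at least $1/2$ on some instance. For fixed $\rho$, the error in this range therefore decays at most polynomially in the list size.

## 7 CONCLUSION

We studied performative stability when most of the data is corrupted. With fixed corruptions, contractive feedback does not lengthen the list needed for a diameter-independent error. With reactive corruptions, any $0<\rho<1/3$ raises it from $k$ to exactly $2^{k-1}$, and stronger feedback raises it to $k^{\Theta(k)}$ in high dimension.

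Several questions remain open. We do not determine the exact value of $M^\star$ for $\rho\ge1/3$, nor its full dependence on $d$ at $\rho=1/\sqrt2$. It would be interesting to know whether the Pell numbers are exact just above $1/3$, and to find the best error attainable at the optimal list size.

## A Useful Lemmas

The first lemma adapts the contraction argument of Perdomo et al. [2020].

**Lemma 7.** *Under Assumptions 1–4, the maps $m$ and $\phi(z;\cdot)$ of Section 4.3 are $\rho$-Lipschitz. The unique fixed point of $m$ is the unique stable point, and*
$$\mathbb E_{z\sim\mathcal D(x)}\|\phi(z;x)-m(x)\|^2\le\sigma^2/\alpha^2.$$

*Proof.* For a unit vector $v$, the function $z\mapsto\langle v,\nabla\ell(z;y)\rangle$ is $\beta$-Lipschitz. The dual form of $W_1$ gives
$$\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le\beta\gamma\|x-x'\|.\tag{1}$$

*Version (a).* An $\alpha$-strongly convex, $L$-smooth function $g$ satisfies [Nesterov, 2004, Theorem 2.1.12]
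$$(L+\alpha)\langle\nabla g(x)-\nabla g(x'),x-x'\rangle\ge\alpha L\|x-x'\|^2+\|\nabla g(x)-\nabla g(x')\|^2.$$
Expanding the square shows that $x\mapsto x-\eta\nabla g(x)$ is $q$-Lipschitz, where $q=(L-\alpha)/(L+\alpha)\le\rho$. Since $\Pi$ is nonexpansive, $\phi(z;\cdot)$ is $q$-Lipschitz. By (1), $m$ has Lipschitz constant $q+\eta\beta\gamma=\rho$. The equation $m(x)=x$ is the first-order condition for stability. Finally,
$$\|\phi(z;x)-m(x)\|\le\eta\|\nabla\ell(z;x)-\nabla f_x(x)\|,$$
and $\eta\le1/\alpha$.

*Version (b).* Here $\phi(z;\cdot)$ is constant, and the fixed points of $m$ are the stable points by definition. Let $g,g'$ be $\alpha$-strongly convex with minimizers $a,a'$ over $\mathcal X$. The two optimality conditions give
$$\alpha\|a'-a\|^2\le\langle\nabla g(a')-\nabla g(a),a'-a\rangle\le\langle\nabla g(a')-\nabla g'(a'),a'-a\rangle.$$
Hence $\alpha\|a'-a\|\le\|\nabla g(a')-\nabla g'(a')\|$. Taking $(g,g')=(f_x,f_{x'})$ and using (1) gives the Lipschitz bound. Taking $(g,g')=(\ell(z;\cdot),f_x)$ gives the moment bound.

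In both cases, existence and uniqueness follow from Banach's theorem. □

For $0<\rho<1$, a *$(k,\rho)$-family* is a finite set of $\rho$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$ such that:

- **(F1)** at each point, the maps take at most $k$ distinct values;
- **(F2)** their fixed points are distinct, and each map is constant near its own fixed point;
- **(F3)** all of them vanish outside a bounded set.

The zero map alone is a $(1,\rho)$-family. Rescaling every map by $m\mapsto a\,m(\cdot/a)$, with $a>0$, preserves all these properties.

**Lemma 8** (Grafting). *Let $\{g_1,\dots,g_s\}$ be a $(k,\rho)$-family with fixed points $v_1,\dots,v_s$. Suppose that at each point near $v_i$, the maps $\{g_j\}_{j\ne i}$ take at most $c_i<k$ values. If $\mathcal H_i$ is a $(k-c_i,\rho)$-family for each $i$, then there is a $(k,\rho)$-family of size $\sum_i|\mathcal H_i|$.*

*Proof.* Choose $b>0$ so that the closed balls $B_i=B(v_i,b)$ are disjoint, $g_i\equiv v_i$ on $B_i$, and the bound $c_i$ holds on $B_i$. Rescale each $\mathcal H_i$ so that its maps vanish for $\|x\|\ge b$. For $h\in\mathcal H_i$, define
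$$m_{i,h}(x)=g_i(x)+h(x-v_i).$$
This map equals $v_i+h(x-v_i)$ on $B_i$, and equals $g_i$ outside the interior of $B_i$. Both pieces are $\rho$-Lipschitz. Splitting a segment at the boundary of $B_i$ shows that $m_{i,h}$ is $\rho$-Lipschitz.

The fixed point $p$ of $h$ has $\|p\|<b$, since $h$ vanishes elsewhere. So $m_{i,h}$ fixes the interior point $v_i+p$ of $B_i$ and is constant near it. This proves (F2), and (F3) is clear.

At a point of $B_i$, the maps with first index $i$ take at most $k-c_i$ values. The others coincide with the maps $g_j$, $j\ne i$, and take at most $c_i$ values. Outside all the balls, only the values of the $g_j$ occur. This proves (F1). □

## B Proof of Theorem 1

*Proof.* We construct $N$ maps that are $\rho$-Lipschitz and satisfy (F1) and (F2), and then turn them into learning instances.

**Families for (a) and (c).** Let $v_1,\dots,v_s$ be distinct unit vectors, with $2\le s\le k$, and let $b>0$. Define
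$$g_i(x)=v_i\operatorname{clip}\big(1-\rho(\|x-v_i\|-b)\big).\tag{2}$$
The map $g_i$ is $\rho$-Lipschitz, equals $v_i$ on $B(v_i,b)$, and vanishes when $\|x-v_i\|\ge b+1/\rho$. Since $s\le k$, these maps form a $(k,\rho)$-family.

If $s=2$, Lemma 8 applies with $c_1=c_2=1$. Induction on $k$ gives (a).

If all distances $\|v_i-v_j\|$ exceed $1/\rho$, then for small $b$, every $g_j$ with $j\ne i$ vanishes near $v_i$. Again $c_i=1$. Given $A$ such vectors, Lemma 8 therefore multiplies the size by $\min\{j,A\}$ when passing from $j-1$ to $j$ values.

It remains to find the vectors when $\rho\ge1/\sqrt2$. A regular simplex provides $d+1$ of them, at mutual distance $\sqrt{2+2/d}>1/\rho$. Alternatively, the distance condition is equivalent to $\langle v_i,v_j\rangle<\mu$. For a maximal set with this property, the caps $\{v:\langle v,v_i\rangle\ge\mu\}$ cover the sphere. Each cap has normalized measure at most $e^{-d\mu^2/2}$ [Ball, 1997, Lemma 2.2], so the set has at least $e^{d\mu^2/2}$ members. This gives (c).

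**Families for (b).** First let $d=1$ and $k\ge3$. Choose $b\in(0,1/2)$ with $\rho(3-4b)\ge1$. Let $g_\pm$ be the maps (2) for the points $\pm1$, and put
$$q(x)=-\rho\operatorname{sign}(x)\max\{|x|-b,0\},\qquad g_0=\max\{g_-,\min\{g_+,q\}\}.$$
The map $g_0$ is $\rho$-Lipschitz. Since $g_-\le0\le g_+$, it vanishes on $[-b,b]$ and outside a bounded set. For $|x-1|\le b$,
$$q(x)\le-\rho(1-2b)\le-\max\{0,\,1-\rho(2-2b)\}\le g_-(x).$$
Hence $g_0=g_-$ near $1$. By symmetry, $g_0=g_+$ near $-1$.

Lemma 8 now applies to $\{g_-,g_0,g_+\}$ with $(c_-,c_0,c_+)=(1,2,1)$. Starting from sizes $1$ and $2$, it produces the Pell recursion. For $d>1$, replace each map $m$ by $x\mapsto m(\langle x,\mathbf e_1\rangle)\mathbf e_1$. This preserves the Lipschitz constant, (F1) and (F2).

**List size.** Write $m_p$ for the map with fixed point $p$. After rescaling, the closed balls $B_p=B(p,b)$ are disjoint and $m_p\equiv p$ on $B_p$, for some $b\ge400ME/\rho$. Let $\mathcal X$ be a ball containing all of them.

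At each $x$, list the distinct values of the maps in order of first appearance. Repeat the first value as needed to obtain $y_1(x),\dots,y_k(x)$. With $G_y=\mathcal N(y,\sigma^2I/d)$, define
$$\mathcal P(x)=\frac1k\sum_{i=1}^kG_{y_i(x)},\qquad \mathcal D_p(x)=G_{m_p(x)},\qquad \mathcal Q_p(x)=\frac{\mathcal P(x)-(1-\epsilon)\mathcal D_p(x)}{\epsilon}.$$
Since $1-\epsilon\le1/k$, each $\mathcal Q_p(x)$ is a probability distribution.

All $N$ instances have the observed law $\mathcal P(x)$, so the learner's output has the same distribution on each. A returned model is within $E$ of at most one of their stable points. The average success probability is therefore at most $M/N$.

**Deployments.** For $\theta\in[0,\rho b/2]$, let
$$m_{p,\theta}(x)=m_p(x)+\theta\operatorname{clip}\big(2-2\|x-p\|/b\big)\mathbf e_1.$$
As in Lemma 8, this map is $\rho$-Lipschitz. Its fixed point is $p+\theta\mathbf e_1$. Use it as the clean mean and keep the corruption $\mathcal Q_p$. The observed law is still $\mathcal P(x)$ for all $x\notin B_p$.

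Draw $p$ and $\theta$ uniformly and independently. Couple the learner's run with a reference run on $\mathcal P(\cdot)$ that is independent of $(p,\theta)$, so that the runs agree unless the reference run deploys in $B_p$. The balls are disjoint, so this exception has probability at most $T/N$.

Given the reference run and $p$, each returned model is within $E$ of $p+\theta\mathbf e_1$ with probability at most $2E/(\rho b/2)$. The average success probability is thus at most
$$T/N+4ME/(\rho b)\le T/N+0.01.$$
In each of the two constructions, some instance does no better than the average. □

## C Proof of Lemma 2

*Proof.* Let $K$ be a nonempty $(k,\rho)$-ambiguous set. From $p\in K$, the only point that serves $p$ is $p$ itself, and it serves no other point. Hence
$$K\setminus\{p\}\text{ can be served from }p\text{ by }k-1\text{ points}.\tag{3}$$
In particular, $U_d(1,\rho)=1$.

**Part (a).** For any finite nonempty set $V$ and $p\in V$, let $c_V(p)$ be the least number of points that serve $V\setminus\{p\}$ from $p$. We claim that
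$$\sum_{p\in V}2^{-c_V(p)}\le1.\tag{4}$$
Together with (3), this gives $|K|\le2^{k-1}$.

We use induction on $|V|$, the case $|V|=1$ being immediate. Let $u,v$ be a closest pair in $V$, labeled so that $c_V(u)\le c_V(v)$. Suppose that, from $u$, one point serves both $v$ and some $w\in V\setminus\{u,v\}$. Then
$$\|v-w\|\le\rho(\|u-v\|+\|u-w\|)\le2\rho\|u-v\|+\rho\|v-w\|.$$
As $\rho<1/3$, this gives $\|v-w\|<\|u-v\|$, a contradiction. So from $u$, a server of $v$ serves nothing else in $V\setminus\{u\}$.

Let $V'=V\setminus\{v\}$. We have shown that $c_{V'}(u)\le c_V(u)-1$, and therefore
$$2^{-c_V(u)}+2^{-c_V(v)}\le2^{-c_{V'}(u)}.$$
Also $c_{V'}(p)\le c_V(p)$ for all other $p$. The sum for $V$ is thus at most the sum for $V'$, which proves (4).

**Part (b).** Put $\nu=1-2\rho^2\in(0,1]$. For distinct $u,p\in K$, define the rank
$$n_u(p)=\big|\{v\in K:\|v-u\|<\|p-u\|\}\big|.$$
If $p$ is the $j$th nearest other point to $u$, with ties broken arbitrarily, then $1\le n_u(p)\le j$. Hence
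$$\sum_{u\in K}\sum_{p\ne u}\frac1{n_u(p)}\ge|K|\sum_{j=1}^{|K|-1}\frac1j\ge|K|\ln|K|.\tag{5}$$

We bound the same sum from above with $p$ fixed. By (3), $K\setminus\{p\}$ splits into at most $k-1$ classes, each with a common server $y$. Every $u$ in such a class satisfies
$$(1-\rho)\|u-p\|\le\|y-p\|\le(1+\rho)\|u-p\|.$$
So within a class, the distances to $p$ differ by a factor of at most $(1+\rho)/(1-\rho)<6$. Divide the class into shells of the form
$$s^2\le\|u-p\|^2<(1+\nu/2)s^2.$$
Since $\ln(1+\nu/2)\ge\nu\ln(3/2)$, at most $1+\ln36/\ln(1+\nu/2)\le10/\nu$ shells are needed.

Within one shell, join two points by an edge if their distance is less than $s$. An independent set $I$ of size $i$ satisfies
$$i(i-1)s^2\le\sum_{u,v\in I}\|u-v\|^2\le2i\sum_{u\in I}\|u-y\|^2\le i^2(1-\nu)(1+\nu/2)s^2.$$
The middle inequality holds because the mean of $I$ minimizes the sum of squared distances. As $(1-\nu)(1+\nu/2)\le1-\nu/2$, we obtain $i\le2/\nu$.

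The Caro–Wei inequality states that every finite graph has an independent set of size at least $\sum_u1/(1+\deg u)$ [see Alon and Spencer, 2016]. Since $s\le\|u-p\|$, we have $n_u(p)\ge1+\deg u$. Each shell therefore contributes at most $2/\nu$ to $\sum_u1/n_u(p)$, and
$$\sum_{u\ne p}\frac1{n_u(p)}\le\frac{20(k-1)}{\nu^2}.$$
Summing over $p$ and comparing with (5) proves (b).

**Part (c).** Assume $|K|\ge2$, so that $k\ge2$, and let $D=\operatorname{diam}K$. We first show that any $V\subset K$ lying in a ball of radius $\tau D/8$ is $(k-1,\rho)$-ambiguous.

Fix $x\in\operatorname{conv}V$ and take at most $k$ points serving $K$ from $x$. Any server of a point of $V$ lies within $(1+\rho)\tau D/4<\tau D/2$ of $x$. Some point of $K$ is at distance at least $D/2$ from $x$, and its server is at distance at least $\tau D/2$ from $x$. That server is not needed for $V$, which proves the claim.

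We now cover $K$ by balls of radius $\tau D/8$ in two ways. Since $K$ lies in a ball of radius $D$, the usual volume bound gives a cover by $(1+16/\tau)^d\le(17/\tau)^d$ balls.

For the second cover, suppose $V\subset K$ lies in a ball of radius $s$. Project its center onto $\operatorname{conv}V$ to obtain a point $x$, which is still within $s$ of every point of $V$. The servers from $x$ are the centers of at most $k$ balls of radius $\rho s$ that cover $V$. Start with $s=D$ and repeat this $i=\lceil\ln(8/\tau)/\tau\rceil$ times. We get at most $k^i$ balls of radius $\rho^iD\le\tau D/8$.

It follows that
$$U_d(k,\rho)\le\min\{(17/\tau)^d,k^i\}\,U_d(k-1,\rho),$$
and induction proves (c). □

## D Proof of Lemma 3

*Proof.* The closed balls of radius $2r$ around the returned points are disjoint, and each contains more than $n/(k+1)$ votes. Hence $|S|\le k$.

By Lemma 7 and Markov's inequality,
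$$(1-\epsilon)\Pr_{z\sim\mathcal D(x)}\big[\|\phi(z;x)-m(x)\|>r\big]\le\Gamma/4.\tag{6}$$
An observed vote therefore lies within $r$ of $m(x)$ with probability at least $1/(k+1)+3\Gamma/4$. By Hoeffding's inequality, the empirical frequency is within $\Gamma/4$ of this probability, except with probability $2\exp(-n\Gamma^2/8)\le\delta$.

In that case more than $n/(k+1)$ votes lie in $B(m(x),r)$, and all of them are popular. By maximality, each is within $4r$ of $S$. □

## E Proof of Theorem 4

*Proof.* Note that $e\ge5r$ and $\Lambda>1/(1-\rho)$. We bound the number of deployments, analyze one phase, and then combine the phases.

**Number of deployments.** We first prove a deterministic claim. Suppose that $K$ is $\Delta$-separated, $|S|\le k$, and each $u\in K$ has a point $y_u\in S$ with
$$\|y_u-u\|\le\rho\|x-u\|+3e.$$
Then at most $k$ points $\rho'$-serve $K$ from $x$.

Put $a=3e/(\rho'-\rho)$, so that $\Delta=3a/(1-\rho')$. If $\|x-u\|\ge a$, then $y_u$ already $\rho'$-serves $u$. At most one $u_0\in K$ has $\|x-u_0\|<a$. If it exists, then
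$$\|y_{u_0}-x\|\le a+\rho a+3e=(1+\rho')a<2a.$$
Every other $u\in K$ satisfies
$$\|y_u-x\|\ge(1-\rho')\|x-u\|>(1-\rho')(\Delta-a)>2a.$$
So $y_{u_0}$ is assigned to no other point, and replacing it by $u_0$ proves the claim.

In reactive pruning, a suitable $x$ exists because $|K|>U_d(k,\rho')$, and $x\in\mathcal X$ by convexity. By the claim, each test deletes at least one point of $K$, whatever $S$ is. After expansion $|\mathcal L|\le Mk^H$, so either kind of pruning makes at most $Mk^H$ deployments. Expansion makes at most $HMk^H$. The total is at most $T$.

The claim also justifies the variant in Section 5, which tests once at every $x\in\mathcal L$. A $\Delta$-separated set of survivors is then $\rho'$-served by $k$ points from each of its own members, so Lemma 2(a) or (b) bounds its size.

**The good event.** Associate one event with each deployment. For Algorithm 1, it is that a vote lies within $r$ of $m(x)$. For a fixed-corruption test at $u$, it is
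$$A_u=\{z:\|\phi(z;u)-u\|\le3e\}.$$
Apply Hoeffding's inequality conditionally on the past, and take a union bound. With probability at least $1-\delta$, all the empirical frequencies are within $\Gamma/4$ of their probabilities. We assume this from now on. In particular, every call to Algorithm 1 satisfies the conclusion of Lemma 3.

**Expansion.** Suppose $\operatorname{dist}(\bar x,\mathcal L)\le R_j$ at the start of a phase. One expansion step turns a distance $s$ into at most $\rho s+5r$. After $H$ steps, some $u^\ast\in\mathcal L$ satisfies $\|u^\ast-\bar x\|\le e$.

**Reactive pruning.** In every test,
$$\operatorname{dist}(u^\ast,S)\le e+\rho\|x-\bar x\|+5r\le\rho\|x-u^\ast\|+3e.$$
So $u^\ast$ survives. When the loop ends, every $\Delta$-separated subset of $\mathcal L$ has at most $M$ points.

**Fixed pruning.** We have $\|m(u^\ast)-u^\ast\|\le2e$. By (6), the event $A_{u^\ast}$ has probability at least $1/(k+1)+3\Gamma/4$, so $u^\ast$ survives.

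Let $K$ be a $\Delta$-separated set of survivors. Call $u\in K$ *far* if $\|u-\bar x\|>4e/(1-\rho)$. Since $\Delta>9e/(1-\rho)$, at most one point of $K$ is not far.

A far point satisfies $\|m(u)-u\|\ge(1-\rho)\|u-\bar x\|>4e$. By (6), clean samples contribute at most $\Gamma/4$ to the probability of $A_u$. Since $u$ survived, that probability is at least $1/(k+1)+\Gamma/4$. Hence
$$\epsilon\,\mathcal Q(A_u)\ge\frac1{k+1}.$$

The sets $A_u$, $u\in K$, are disjoint. Indeed, if $z\in A_u\cap A_v$, then Lemma 7 gives $\|u-v\|\le6e+\rho\|u-v\|$, and so $\|u-v\|<\Delta$. As $\epsilon<k/(k+1)$, there are at most $k-1$ far points. Thus $|K|\le k=M$.

**Combining the phases.** In both cases, Step 4 needs no truncation. By maximality, it leaves a point within $e+\Delta\le R_{j+1}$ of $\bar x$. The choice of $H$ gives $10\Lambda\rho^H\le1/2$, so
$$R_{j+1}\le\frac{R_j}2+\frac{50\Lambda r}{1-\rho}.$$
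Therefore $R_J\le2^{-J}R+100\Lambda r/(1-\rho)\le101\Lambda r/(1-\rho)$. □

## F Proof of Corollary 5

*Proof.* For the lower bounds in item 1, apply the mixture construction of Appendix B to $k$ constant maps whose values are arbitrarily far apart. The corruptions are then fixed, and a list of size $M$ succeeds with average probability at most $M/k$. Theorem 4 gives $M^\star_{\rm fix}\le k$. If $\rho=0$, then $m\equiv\bar x$, and one call to Algorithm 1 gives $M^\star\le k$.

For $\rho>0$, Theorem 1 shows that $M^\star\ge N$, because a shorter list fails with probability at least $1/N$ for any prescribed error. Theorem 4 shows that
$$M^\star\le U_d(k,\rho')\quad\text{for every }\rho'\in(\rho,1).$$
For item 2, take $\rho'<1/3$ and use Lemma 2(a). For item 3, use Lemma 2(b) and let $\rho'$ decrease to $\rho$. For the upper bounds in items 4 and 5, use Lemma 2(c) with $\rho'=(1+\rho)/2$.

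If $d\ge k-1$, the product in Theorem 1(c) equals $k!$, which completes item 5. In general, at least $k/2$ of its indices satisfy $j>k/2$. These have $j\ge\sqrt k$, since $j\ge2$. Thus
$$\ln N\ge\frac k4\min\{\ln k,\ d\mu^2\}.$$
As $\mu>0$ for $\rho>1/\sqrt2$, this completes item 4. □

## G Proof of Proposition 6

*Proof.* By induction, the maps in $\mathcal B_j$ vanish for $|x|\ge3/2+1/\rho=1/(2\kappa)$. The recursion is therefore the construction of Lemma 8 with $b=1/2$, and $\mathcal B_j$ is a $(j,\rho)$-family of size $2^{j-1}$.

For $j\ge2$, its fixed points lie in $(-3/2,-1/2)\cup(1/2,3/2)$. Their minimum distance $s_j$ satisfies $s_2=2$ and $s_j\ge\min\{1,\kappa s_{j-1}\}$. Since $\kappa\ge\rho/5$, we get $s_j\ge(\rho/5)^{j-2}$.

We next construct $j$ functions that are $2$-Lipschitz, vanish for $|x|\ge1/(2\kappa)$, and whose values at each $x$ include all the values of $\mathcal B_j$ there. For $j=1$, take the zero function.

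Given such functions $y_1,\dots,y_{j-1}$ for $\mathcal B_{j-1}$, write $y_i^\pm(x)=\kappa\,y_i((x\mp1)/\kappa)$. Let $\chi$ be the odd, piecewise linear function through $(0,0)$, $(1/2,1)$, $(3/2,1)$ and $(2,0)$ that vanishes beyond $2$. Take the $j$ functions
$$g_++y_1^+,\qquad g_-+y_1^-,\qquad \chi+y_i^++y_i^-\quad(2\le i\le j-1).$$
They are $2$-Lipschitz, because the added terms are supported on disjoint intervals on which the first term is constant.

On $[1/2,3/2]$, their values are $g_-(x)$ and $1+y_i^+(x)$ for $1\le i\le j-1$, and these include all the values of $\mathcal B_j$. The interval $[-3/2,-1/2]$ is symmetric. Elsewhere, $\mathcal B_j$ takes only the values $g_\pm(x)$, which the first two functions supply.

Rescale the maps and these functions by $R/3$, and call the rescaled functions $y_1,\dots,y_j$. The fixed points now lie in $\mathcal X=[-R/2,R/2]$ and have the stated separation. For each rescaled map $m$, define
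$$\mathcal P(x)=(1-\epsilon)\sum_{i=1}^jG_{y_i(x)}+\big(1-j(1-\epsilon)\big)G_0,\qquad \mathcal Q_m(x)=\frac{\mathcal P(x)-(1-\epsilon)G_{m(x)}}{\epsilon}.$$
These are probability distributions, because $j(1-\epsilon)\le1$ and $m(x)$ is one of the $y_i(x)$. All the instances have observed law $\mathcal P(x)$.

Finally, $1-\epsilon\le1/k$ and $\epsilon\ge1/2$. Testing against $1$-Lipschitz functions gives
$$W_1(\mathcal Q_m(x),\mathcal Q_m(x'))\le\frac{(1-\epsilon)(2j+\rho)}{\epsilon}\,|x-x'|\le\frac{6j}{k}\,|x-x'|.\qquad\square$$
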